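\documentclass[11pt,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A short proof of the asymptotic normality of the
$\gamma$-divergence estimator for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimum $\gamma$-divergence estimator for an ergodic
diffusion process observed at high frequency. Nakagawa and Shimizu showed that
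its drift and diffusion components are jointly asymptotically normal. We give a
short, self-contained proof of their theorem, under the same assumptions and for
all $\gamma\ge0$ at once. We first obtain a uniform limit lemma, in which no
parameter appears, from an integration by parts and a second moment bound. One
expansion of the contrast in the scalar residual then leads to both the
consistency and the limit distribution.
\end{abstract}

\section{Introduction}

This paper concerns the limit distribution of a robust estimator for discretely
observed diffusion processes. The usual estimator for such data maximizes a
Gaussian quasi-likelihood \citep{kessler}, and a few outliers can move it far
from the true value. Two common remedies replace the likelihood by the density
power divergence of \citet{basu} or by the $\gamma$-divergence of \citet{jones}
and \citet{fujisawa}. For ergodic diffusions, the first was studied by
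\citet{lee} and, in several dimensions, by \citet{barick}. \citet{eguchi} use
both for volatility estimation. Recently, \citet[Theorem 3.1]{ns} established
the joint asymptotic normality of the $\gamma$-divergence estimators of the
drift and diffusion parameters.

Their proof, the only one known to us, follows \citet{lee}. It finds two uniform
limits of the contrast, expands the score, and then finds the uniform limits of
the three blocks of the Hessian matrix. The last step alone introduces eight
auxiliary arrays. The probabilistic estimates are taken from Lemmas 2, 4, 5 and
6 of \citet{lee} and from the proofs of two theorems in that paper. The general
theory of \citet{sorensen} does not give a direct shortcut, because it needs
estimating functions that are smooth in the step size $h$ up to $h=0$, and the
exponential weights of the $\gamma$-divergence are not.

Our aim is to prove the same theorem more simply. We use two observations.
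First, the drift parameter enters the contrast only through a shift of order
$\sqrt h$ in a scalar residual. After expanding in this shift, we meet only
averages of products $f(\text{state})\,g(\text{residual})$. Second, since both
arguments are real numbers, all the relevant $f$ and $g$ are integrals of one
fixed family of functions against bounded weights. A second moment bound for
that family therefore controls all these averages simultaneously, whatever the
dimension or shape of the parameter set. We never differentiate the contrast in
the drift parameter, and we need no maximal inequality or tightness criterion
for random fields. Besides the assumed ergodicity, the only limit theorem we
quote is the martingale central limit theorem.

Several ingredients are borrowed. The use of two normalizations to prove
consistency is that of \citet{kessler}, \citet{lee} and \citet{ns}, and our
bound on the Euler error is standard in that literature. Bounding a supremum
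over smooth functions on the line by an integral is a classical device for
empirical processes indexed by Lipschitz functions; see \citet{gine}. For
continuously observed diffusions, \citet{vz} removed conditions that depend on
the dimension of the parameter, and \citet{vv} showed that uniform limit
theorems are especially favourable when the state is scalar. The passage from a
quadratic expansion to the minimizer by completing the square follows
\citet[Section VII.1]{pollard}. Our contribution is the bilinear formulation in
Lemma \ref{lem} and the reduction of the whole theorem to it.

Section \ref{sec:div} defines the estimator, and Section \ref{sec:asymp} states
the assumptions and the theorem. Section \ref{sec:concl} comments on the scope
of the method. The complete proof is in the Appendix.

\section{Robust divergence estimation}\label{sec:div}

Let $X$ solve the one-dimensional stochastic differential equation
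\[
dX_t=b(X_t,\mu)\,dt+\sigma\,dw_t,\qquad X_0=x_0,
\]
where $w$ is a Wiener process independent of $x_0$. The parameter
$\theta=(\mu,\sigma)$ ranges over $\Theta=\Theta_\mu\times\Theta_\sigma$, with
$\Theta_\mu\subset\R^q$ and $\Theta_\sigma\subset(0,\infty)$ compact. The true
value $\theta_0=(\mu_0,\sigma_0)$ is an interior point of $\Theta$. We observe
$X$ at the times $t_i=ih$, $0\le i\le n$, where $h=h_n$, and we write $T=nh$.

Fix $\gamma\ge0$, put $\kappa=\gamma/(1+\gamma)$, and define
\[
\rho_\sigma(y)=
\begin{cases}
-\gamma^{-1}\sigma^{-\kappa}\exp\{-\gamma y^2/(2\sigma^2)\},&(\gamma>0),\\
\log\sigma+y^2/(2\sigma^2),&(\gamma=0).
\end{cases}
\]
The estimator $\hat\theta_n=(\hat\mu_n,\hat\sigma_n)$ is any measurable
minimizer over $\Theta$ of the $\gamma$-cross entropy
\[
Q_n(\theta)=\sum_{i=1}^n\rho_\sigma\!\left(
\frac{X_{t_i}-X_{t_{i-1}}-h\,b(X_{t_{i-1}},\mu)}{\sqrt h}\right).
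\]
This is the contrast of \citet[Section 3]{ns} divided by $\gamma$, or by $2$
when $\gamma=0$, so the estimator is the same as theirs.

\section{Asymptotic properties}\label{sec:asymp}

Let $\mathscr P$ consist of the functions $f(x,\mu)$ bounded in absolute value
by $C(1+|x|)^C$, for some $C$ independent of $\mu\in\Theta_\mu$. We write
$\nu_0(f)=\int f\,d\nu_0$ and $\dot b=\partial_\mu b(\cdot,\mu_0)$. The
assumptions are those of \citet{ns}.
\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
\item\label{A1} $b(\cdot,\mu_0)$ is globally Lipschitz.
\item\label{A2} Under $\theta_0$, $X$ is ergodic, and its invariant
distribution $\nu_0$ has moments of all orders.
\item\label{A3} $\sup_t\E|X_t|^r<\infty$ for every $r>0$.
\item\label{A4} Each $b(\cdot,\mu)$ is of class $C^1$, and
$\partial_xb\in\mathscr P$.
\item\label{A5} $b$ and its $x$-derivatives have $\mu$-derivatives up to order
three, all in $\mathscr P$.
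\item\label{A6} $b(\cdot,\mu)=b(\cdot,\mu_0)$ holds $\nu_0$-almost everywhere
only for $\mu=\mu_0$.
\item\label{A7} The matrix $S=\nu_0(\dot b\,\dot b^\top)$ is positive definite.
\end{enumerate}
From ergodicity we use only that $T^{-1}\int_0^Tf(X_t)\,dt\to\nu_0(f)$ in
probability for each bounded measurable $f$.

\begin{theorem}[Theorem 3.1 in \citealp{ns}]\label{thm}
Let \ref{A1}--\ref{A7} hold, and let $h_n\to0$, $nh_n\to\infty$ and
$nh_n^2\to0$. For every $\gamma\ge0$,
\[
\left(\sqrt{nh_n}(\hat\mu_n-\mu_0),\ \sqrt n(\hat\sigma_n-\sigma_0)\right)
\xrightarrow{\mathcal L}N_{q+1}(0,\Sigma_0^{(\gamma)}),
\]
where
\[
\Sigma_0^{(\gamma)}=\sigma_0^2
\begin{pmatrix}
\left(\dfrac{1+\gamma}{\sqrt{1+2\gamma}}\right)^3S^{-1}&0\\
0&\dfrac{(1+\gamma)^3(3\gamma^2+4\gamma+2)}{4(1+2\gamma)^{5/2}}
\end{pmatrix}.
\]
\end{theorem}

\noindent The proof occupies Appendices \ref{app:lem} and \ref{app:thm}.

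\begin{remark}
Two conventions of Section \ref{sec:div} are implicit in \citet{ns}. Their
contrast is defined only for $\sigma>0$, and their proof sets its gradient at
$\hat\theta_n$ equal to zero, which presupposes that $\theta_0$ is interior. The
latter condition cannot be dropped: if $\sigma_0=\min\Theta_\sigma$, then
$\hat\sigma_n-\sigma_0$ is never negative.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

We have reduced Theorem \ref{thm} to one lemma on bilinear averages and one
expansion in the residual. The condition $nh_n^2\to0$ enters once, to discard
the Euler error in Lemma \ref{lem}(ii). From \ref{A5} we need only two
$\mu$-derivatives of $b$ and $\partial_xb$, and $\Theta$ need not be convex. The
proof of the lemma relies on the state being scalar, so we make no claim about
multidimensional diffusions.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
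\setcounter{equation}{0}
\section*{Appendix}

\section{A uniform limit lemma}\label{app:lem}

Below, $C$ is a constant that may change from line to line. Define the residuals
at the true parameter and their Gaussian counterparts by
\[
\xi_i=\frac{X_{t_i}-X_{t_{i-1}}-h\,b(X_{t_{i-1}},\mu_0)}{\sqrt h},\qquad
\eta_i=\frac{\sigma_0(w_{t_i}-w_{t_{i-1}})}{\sqrt h}.
\]
Let $\mathscr G_i$ be the $\sigma$-field generated by $x_0$ and
$(w_t)_{t\le t_i}$. Then $\eta_i$ is $N(0,\sigma_0^2)$ and independent of
$\mathscr G_{i-1}$. For functions $f,g$ on $\R$, put $\bar g=\E g(\eta_1)$ and
\[
P_n(f,g)=\frac1n\sum_{i=1}^nf(X_{t_{i-1}})g(\xi_i),\qquad
M_n(f,g)=\frac1{\sqrt n}\sum_{i=1}^nf(X_{t_{i-1}})\{g(\eta_i)-\bar g\}.
\]
Fix any $k\ge0$, and for $f\in C^1(\R)$ set
\[
\|f\|=\sup_x\frac{|f(x)|+|f'(x)|}{(1+|x|)^k}.
\]
We call a family of terms \emph{uniformly} $O_p(1)$ or $o_p(1)$ if, for each
$n$, a single random variable of that order bounds all their absolute values.
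Data-dependent functions and parameters may be substituted in such bounds.

\begin{lemma}\label{lem}
Under the assumptions of Theorem \ref{thm}, uniformly in $\|f\|\le1$ and
$\|g\|\le1$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $P_n(f,g)=\nu_0(f)\,\bar g+o_p(1)$;
\item if $\bar g=0$, then $\sqrt n\,P_n(f,g)=M_n(f,g)+o_p(1)=O_p(1)$.
\end{enumerate}
\end{lemma}

\noindent By bilinearity, the lemma applies to all $f,g$ of finite norm, with
the $o_p$ and $O_p$ terms multiplied by $\|f\|\,\|g\|$.

\begin{proof}
Let $r\ge1$. By \ref{A1}, \ref{A3} and Minkowski's inequality,
$X_t-X_{t_{i-1}}$ has $L^r$ norm at most $C_r\sqrt h$ for $t\in[t_{i-1},t_i]$.
Hence, by \ref{A1} again,
\[
\xi_i-\eta_i=\frac1{\sqrt h}\int_{t_{i-1}}^{t_i}
\{b(X_t,\mu_0)-b(X_{t_{i-1}},\mu_0)\}\,dt
\]
has $L^r$ norm at most $C_rh$. We have $|f(x)|\le(1+|x|)^k$ and
$|f(x)-f(y)|\le|x-y|(1+|x|+|y|)^k$, and likewise for $g$. By H\"older's
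inequality, replacing $\xi_i$ by $\eta_i$ in $P_n(f,g)$ therefore costs
$O_p(h)$, and replacing $n^{-1}\sum_if(X_{t_{i-1}})$ by
$T^{-1}\int_0^Tf(X_t)\,dt$ costs $O_p(\sqrt h)$, both uniformly. With
$D_n(f)=T^{-1}\int_0^Tf(X_t)\,dt-\nu_0(f)$, this gives
\[
P_n(f,g)=\bar g\,\{\nu_0(f)+D_n(f)+O_p(\sqrt h)\}+n^{-1/2}M_n(f,g)+O_p(h).
\]
Since $|\bar g|\le C$ and $\sqrt n\,h\to0$, it remains to show that
$M_n(f,g)=O_p(1)$ and $D_n(f)=o_p(1)$ uniformly.

Integration by parts gives
\[
f(x)=\int_x^\infty e^{x-u}\{f(u)-f'(u)\}\,du
=\int_\R\frac{f(u)-f'(u)}{(1+|u|)^k}\,\phi_u(x)\,\lambda(du),
\]
where
\[
\phi_u(x)=(1+|u|)^{k+2}e^{x-u}\,1_{\{x\le u\}},\qquad
\lambda(du)=(1+|u|)^{-2}\,du.
\]
The measure $\lambda$ is finite, and the fraction in the integral lies in
$[-1,1]$. Moreover, $0\le\phi_u(x)\le C(1+|x|)^{k+2}$ with $C$ independent of
$u$, because $1+|u|\le(1+|x|)(1+u-x)$ for $u\ge x$. Representing $g$ in the same
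way and using Fubini's theorem, we get
\[
|M_n(f,g)|\le\iint|M_n(\phi_u,\phi_v)|\,\lambda(du)\lambda(dv),\qquad
|D_n(f)|\le\int|D_n(\phi_u)|\,\lambda(du).
\]
Neither bound depends on $f$ or $g$. The summands of $M_n$ are martingale
differences, so
\[
\E\,M_n(\phi_u,\phi_v)^2\le\sup_t\E\,\phi_u(X_t)^2\cdot\E\,\phi_v(\eta_1)^2\le C,
\]
and the first bound has bounded expectation. Next, $\E|D_n(\phi_u)|\le C$ for
all $n$ and $u$ by \ref{A2} and \ref{A3}. For fixed $u$ the function $\phi_u$ is
bounded, so ergodicity gives $\E|D_n(\phi_u)|\to0$. By dominated convergence,
the expectation of the second bound tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

\paragraph{The loss and the drift.}
Primes denote derivatives in $x$ or $y$, and dots denote derivatives in the
parameter. For every $\gamma\ge0$,
\begin{equation}\label{eq:rho}
\rho_\sigma'(y)=\frac{y}{\sigma^{\kappa+2}}\,e^{-\gamma y^2/(2\sigma^2)},\qquad
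\dot\rho_\sigma(y)=\frac1{\sigma^{\kappa+1}}
\left(\frac1{1+\gamma}-\frac{y^2}{\sigma^2}\right)e^{-\gamma y^2/(2\sigma^2)}.
\end{equation}
For a standard normal $Z$ and $s\ge0$, a change of scale gives
\begin{equation}\label{eq:gauss}
\E[Z^{2j}e^{-sZ^2/2}]=(1+s)^{-j-1/2}\,\E Z^{2j}.
\end{equation}
Put $m(\sigma)=\E\rho_\sigma(\eta_1)$ and $J(\sigma)=\E\rho_\sigma''(\eta_1)$.
Taking $s=\gamma\sigma_0^2/\sigma^2$, we find
\[
J(\sigma)=\sigma^{-\kappa-2}\left(1+\frac{\gamma\sigma_0^2}{\sigma^2}\right)^{-3/2}>0,
\qquad
\dot m(\sigma)=J(\sigma)\,\frac{\sigma^2-\sigma_0^2}{(1+\gamma)\sigma}.
\]
Thus $\sigma_0$ is the unique minimizer of $m$, and
$\ddot m(\sigma_0)=2J(\sigma_0)/(1+\gamma)$.

Let $B_\mu=b(\cdot,\mu)-b(\cdot,\mu_0)$. For all $\mu\in\Theta_\mu$,
\begin{multline*}
|B_\mu(x)-(\mu-\mu_0)^\top\dot b(x)|
+|B_\mu'(x)-(\mu-\mu_0)^\top\partial_\mu\partial_xb(x,\mu_0)|\\
\le C|\mu-\mu_0|^2(1+|x|)^C.
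\end{multline*}
On a small ball around $\mu_0$, this is Taylor's formula with \ref{A5}. Off the
ball it holds because the left side is in $\mathscr P$, by \ref{A4}, \ref{A5}
and the boundedness of $b(0,\cdot)$ on $\Theta_\mu$. The inequality shows that
the difference quotients defining $\dot b$ converge locally uniformly together
with their $x$-derivatives, so $\dot b\in C^1$ and
$\dot b'=\partial_\mu\partial_xb(\cdot,\mu_0)$. We can therefore fix $k\ge2$ so
large that the entries of $\dot b$ and $\dot b\,\dot b^\top$ have finite norm
and, on $\Theta_\mu$,
\begin{equation}\label{eq:B}
\|B_\mu\|\le C|\mu-\mu_0|,\qquad
\|B_\mu^2\|+\|B_\mu-(\mu-\mu_0)^\top\dot b\|\le C|\mu-\mu_0|^2.
\end{equation}
As functions of $y$, the loss $\rho_\sigma$ and its partial derivatives in
$(y,\sigma)$ are polynomials times a Gaussian if $\gamma>0$, and polynomials of
degree at most two if $\gamma=0$. So, for $\sigma$ in any compact subinterval of
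$(0,\infty)$, each of them has bounded norm, and
$\sup_y|\rho_\sigma'''(y)|\le C$.

\paragraph{Expansion in the residual.}
We have
$Q_n(\mu,\sigma)=\sum_i\rho_\sigma(\xi_i-\sqrt h\,B_\mu(X_{t_{i-1}}))$. Expand
each summand to second order around $\xi_i$. The quadratic terms add up to
$\frac T2P_n(B_\mu^2,\rho_\sigma'')$, and the remainders add up to at most
\[
Ch^{3/2}\sum_{i=1}^n|B_\mu(X_{t_{i-1}})|^3=T|\mu-\mu_0|^3\,O_p(\sqrt h).
\]
Lemma \ref{lem}(i) and \eqref{eq:B} now give, uniformly on $\Theta$,
\begin{equation}\label{eq:main}
\begin{split}
Q_n(\mu,\sigma)-Q_n(\mu_0,\sigma)
={}&-\sqrt{Tn}\,P_n(B_\mu,\rho_\sigma')\\
&+\frac T2\left\{J(\sigma)\,\nu_0(B_\mu^2)+|\mu-\mu_0|^2\,o_p(1)\right\}.
\end{split}
\end{equation}
Since $\rho_\sigma'$ is odd, Lemma \ref{lem}(ii) shows that the first term on
the right is uniformly $O_p(\sqrt T)$.

\paragraph{Consistency.}
At $\hat\theta_n$ the left side of \eqref{eq:main} is nonpositive. Dividing by
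$T$ and using $\min_{\Theta_\sigma}J>0$, we get
$\nu_0(B_{\hat\mu_n}^2)=o_p(1)$. The function $\mu\mapsto\nu_0(B_\mu^2)$ is
continuous on the compact set $\Theta_\mu$, and by \ref{A6} it vanishes only at
$\mu_0$. Hence $\hat\mu_n\xrightarrow{p}\mu_0$.

The right side of \eqref{eq:main} is uniformly $O_p(T)=o_p(n)$. So, by Lemma
\ref{lem}(i),
\[
n^{-1}Q_n(\mu,\sigma)=P_n(1,\rho_\sigma)+o_p(1)=m(\sigma)+o_p(1)
\]
uniformly on $\Theta$. Now $Q_n(\hat\theta_n)\le Q_n(\theta_0)$ gives
$m(\hat\sigma_n)\le m(\sigma_0)+o_p(1)$, and
$\hat\sigma_n\xrightarrow{p}\sigma_0$ follows in the same way.

\paragraph{Asymptotic linearity.}
Define
\[
L_n=\sqrt n\begin{pmatrix}P_n(\dot b,\rho_{\sigma_0}')\\
-P_n(1,\dot\rho_{\sigma_0})\end{pmatrix},\qquad
\Gamma=J(\sigma_0)\diag\left(S,\ \frac2{1+\gamma}\right).
\]
As $\E\dot\rho_{\sigma_0}(\eta_1)=\dot m(\sigma_0)=0$, Lemma \ref{lem}(ii)
applies to every entry of $L_n$, and $L_n=O_p(1)$.

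Let $\theta=(\mu,\sigma)$ be any random sequence in $\Theta$ that tends to
$\theta_0$ in probability, and let
$\tau=(\tau_1,\tau_2)=(\sqrt T(\mu-\mu_0),\sqrt n(\sigma-\sigma_0))$ be its
rescaled error. By \eqref{eq:B},
$\|\sqrt TB_\mu-\tau_1^\top\dot b\|\le C|\tau_1|\,|\mu-\mu_0|$. Also
$\|\rho_\sigma'-\rho_{\sigma_0}'\|\le C|\sigma-\sigma_0|$. Using bilinearity and
Lemma \ref{lem}(ii) for the first line, we obtain
\begin{align*}
\sqrt{Tn}\,P_n(B_\mu,\rho_\sigma')
&=\tau_1^\top\sqrt n\,P_n(\dot b,\rho_{\sigma_0}')+o_p(|\tau_1|),\\
T\,J(\sigma)\,\nu_0(B_\mu^2)
&=J(\sigma_0)\,\tau_1^\top S\tau_1+o_p(|\tau_1|^2).
\end{align*}
Furthermore, for some $\tilde\sigma$ between $\sigma_0$ and $\sigma$,
\[
Q_n(\mu_0,\sigma)-Q_n(\theta_0)
=\tau_2\sqrt n\,P_n(1,\dot\rho_{\sigma_0})
+\tfrac12\tau_2^2\,P_n(1,\ddot\rho_{\tilde\sigma}),
\]
and $P_n(1,\ddot\rho_{\tilde\sigma})=\ddot m(\sigma_0)+o_p(1)$ by Lemma
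\ref{lem}(i). Adding this to \eqref{eq:main} yields
\begin{equation}\label{eq:quad}
Q_n(\theta)-Q_n(\theta_0)
=-\tau^\top L_n+\tfrac12\tau^\top\Gamma\tau+o_p(1+|\tau|^2).
\end{equation}

By \ref{A7}, $\Gamma$ is positive definite. Let $\hat\tau$ be the rescaled error
of $\hat\theta_n$, and let $\theta^*$ be the point with rescaled error
$\tau^*=\Gamma^{-1}L_n=O_p(1)$. Since $\theta_0$ is interior,
$\theta^*\in\Theta$ with probability tending to one; on the complementary event,
replace $\theta^*$ by $\theta_0$. Apply \eqref{eq:quad} to $\hat\theta_n$ and to
$\theta^*$, and subtract:
\[
0\ge Q_n(\hat\theta_n)-Q_n(\theta^*)
=\tfrac12(\hat\tau-\tau^*)^\top\Gamma(\hat\tau-\tau^*)
+o_p(1+|\hat\tau-\tau^*|^2).
\]
Hence $|\hat\tau-\tau^*|^2/(1+|\hat\tau-\tau^*|^2)=o_p(1)$, that is,
\begin{equation}\label{eq:lin}
\hat\tau=\Gamma^{-1}L_n+o_p(1).
\end{equation}

\paragraph{The limit distribution.}
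Put $Z_i=\eta_i/\sigma_0$. By Lemma \ref{lem}(ii) and \eqref{eq:rho},
\[
L_n=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_p(1),\qquad
\zeta_i=\frac{e^{-\gamma Z_i^2/2}}{\sigma_0^{\kappa+1}}
\begin{pmatrix}Z_i\,\dot b(X_{t_{i-1}})\\ Z_i^2-(1+\gamma)^{-1}\end{pmatrix},
\]
where $\E[\zeta_i\mid\mathscr G_{i-1}]=0$. We use the martingale central limit
theorem in the following form, which is \citet[Theorem VIII.1]{pollard} combined
with the Cram\'er--Wold device. If a martingale difference array satisfies
$\sup_{n,i}\E|\zeta_i|^4<\infty$ and
$n^{-1}\sum_i\E[\zeta_i\zeta_i^\top\mid\mathscr G_{i-1}]\xrightarrow{p}V$ for a
nonrandom positive definite $V$, then
$n^{-1/2}\sum_i\zeta_i\xrightarrow{\mathcal L}N(0,V)$.

Here the fourth moments are bounded by \ref{A3} and \ref{A5}. The off-diagonal
block of $\zeta_i\zeta_i^\top$ is odd in $Z_i$, so its conditional mean is zero.
For the diagonal blocks we use \eqref{eq:gauss} with $s=2\gamma$, together with
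$P_n(\dot b\,\dot b^\top,1)\xrightarrow{p}S$ from Lemma \ref{lem}(i). This gives
$V=\sigma_0^{-2\kappa-2}(1+2\gamma)^{-3/2}\diag(S,c)$, where
\[
c=\frac3{1+2\gamma}-\frac2{1+\gamma}+\frac{1+2\gamma}{(1+\gamma)^2}
=\frac{3\gamma^2+4\gamma+2}{(1+\gamma)^2(1+2\gamma)}.
\]
By \eqref{eq:lin}, $\hat\tau$ converges in law to
$N_{q+1}(0,\Gamma^{-1}V\Gamma^{-1})$. Finally, since
$J(\sigma_0)=\sigma_0^{-\kappa-2}(1+\gamma)^{-3/2}$,
\[
\Gamma^{-1}V\Gamma^{-1}
=\frac{\sigma_0^2(1+\gamma)^3}{(1+2\gamma)^{3/2}}
\diag\left(S^{-1},\ \frac{3\gamma^2+4\gamma+2}{4(1+2\gamma)}\right)
=\Sigma_0^{(\gamma)},
\]
which proves Theorem \ref{thm}. \qed

\begin{thebibliography}{99}

\bibitem[Barick(2026)]{barick}
Barick, S. (2026). Robust inferential methodology for multidimensional diffusion
processes. arXiv:2603.13542.

\bibitem[Basu et~al.(1998)]{basu}
Basu, A., Harris, I.~R., Hjort, N.~L., and Jones, M.~C. (1998). Robust and
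efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85(3):549--559.

\bibitem[Eguchi and Masuda(2025)]{eguchi}
Eguchi, S. and Masuda, H. (2025). Robustified Gaussian quasi-likelihood
inference for volatility. arXiv:2510.02666.

\bibitem[Fujisawa and Eguchi(2008)]{fujisawa}
Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small
bias against heavy contamination. \emph{Journal of Multivariate Analysis},
99(9):2053--2081.

\bibitem[Gin\'e and Zinn(1986)]{gine}
Gin\'e, E. and Zinn, J. (1986). Empirical processes indexed by Lipschitz
functions. \emph{The Annals of Probability}, 14(4):1329--1338.

\bibitem[Jones et~al.(2001)]{jones}
Jones, M.~C., Hjort, N.~L., Harris, I.~R., and Basu, A. (2001). A comparison of
related density-based minimum divergence estimators. \emph{Biometrika},
88(3):865--873.

\bibitem[Kessler(1997)]{kessler}
Kessler, M. (1997). Estimation of an ergodic diffusion from discrete
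observations. \emph{Scandinavian Journal of Statistics}, 24(2):211--229.

\bibitem[Lee and Song(2013)]{lee}
Lee, S. and Song, J. (2013). Minimum density power divergence estimator for
diffusion processes. \emph{Annals of the Institute of Statistical Mathematics},
65(2):213--236.

\bibitem[Nakagawa and Shimizu(2026)]{ns}
Nakagawa, T. and Shimizu, Y. (2026). Robust estimation via $\gamma$-divergence
for diffusion processes. arXiv:2603.04752.

\bibitem[Pollard(1984)]{pollard}
Pollard, D. (1984). \emph{Convergence of Stochastic Processes}. Springer, New
York.

\bibitem[S{\o}rensen(2024)]{sorensen}
S{\o}rensen, M. (2024). Efficient estimation for ergodic diffusion processes
sampled at high frequency. arXiv:2401.04689.

\bibitem[van der Vaart and van Zanten(2005)]{vv}
van der Vaart, A. and van Zanten, H. (2005). Donsker theorems for diffusions:
necessary and sufficient conditions. \emph{The Annals of Probability},
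33(4):1422--1451.

\bibitem[van Zanten(2001)]{vz}
van Zanten, J.~H. (2001). A note on consistent estimation of multivariate
parameters in ergodic diffusion models. \emph{Scandinavian Journal of
Statistics}, 28:617--623.

\end{thebibliography}
\end{document}
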